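\documentclass[letterpaper,10 pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{mathtools}

\DeclareMathOperator{\spn}{span}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\pattern}{\{0,*,{?}\}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\renewcommand{\t}{^\top}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{\LARGE{Exactness of pattern matrix products with applications to matrix completion and structured systems}}
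\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pattern matrix records which entries of a real matrix are zero ($0$), nonzero ($*$) or arbitrary (${?}$). The symbolic product of two pattern matrices covers all products of real matrices with these patterns, and we call it exact if it covers nothing else. We determine the complexity of deciding exactness in terms of the number of hubs, which are the column-row pairs whose outer product is itself inexact. With at most one hub, exactness is a graph condition that can be checked in polynomial time. With two hubs, it is complete for the universal existential theory of the reals, $\AER$. If the product pattern contains no $*$, the threshold moves up by exactly one: two hubs admit a polynomial-time cycle criterion, and three hubs are $\AER$-complete. As an application, we characterize the sets of positions on which every real partial matrix has a completion of rank at most two, and we show that the same question is $\AER$-complete for every larger fixed rank.
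\end{abstract}

\section{Introduction}\label{sec:introduction}
Since the work of Lin \cite{lin1974} and of Mayeda and Yamada \cite{mayeda1979}, many properties of linear systems have been studied using only the location of the zero entries of the system matrices. A convenient language for this was proposed in \cite{jia2020}, where a \emph{pattern matrix} $\calA$ with symbols for zero, nonzero and arbitrary entries stands for a class $\calP(\calA)$ of real matrices. Shali, van Waarde, Camlibel and Trentelman \cite{shali2020} equipped pattern matrices with a sum and a product. They proved that the sum loses no information. For the product there is only the inclusion
\begin{equation}\label{eq:inclusion}
	\calP(\calA)\calP(\calB)\subset\calP(\calA\calB).
\end{equation}
They observed that it is strict for a $2\times2$ outer product, and that it is an equality if one factor is the identity pattern.

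In this paper, we ask which pairs $(\calA,\calB)$ give equality in \eqref{eq:inclusion}, and we call such pairs \emph{exact}. In network terms, $\calB$ and $\calA$ describe two consecutive layers of links with adjustable weights. Exactness means that the network can realize every gain matrix that the product pattern allows.

A product is a sum of outer products, one for each inner index. We call an inner index a \emph{hub} if its outer product is not exact. Our main contribution is the following classification, which covers every bound $r$ on the number of hubs.
\begin{enumerate}
	\item For general pairs, exactness is decidable in polynomial time if $r\leq1$ (Theorem~\ref{thm:one}). It is $\AER$-complete if $r\geq2$, even for zero/nonzero patterns (Theorem~\ref{thm:hardtwo}).
	\item For pairs whose product pattern requires no entry to be nonzero, exactness is decidable in polynomial time if $r\leq2$ (Theorem~\ref{thm:two}). It is $\AER$-complete if $r\geq3$, even for zero/arbitrary patterns (Theorem~\ref{thm:hardthree}).
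\end{enumerate}
In both tractable cases we give a necessary and sufficient graph condition. The class $\AER$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,\Phi(x,y)$ over the reals, where $\Phi$ is a Boolean combination of polynomial inequalities \cite{burgisser2009,schaefer2024}. It contains NP, coNP and $\Pi_2^p$. Thus exactness is as hard as any question with the same quantifiers, although its input contains no numbers.

The closest earlier work concerns zero/arbitrary patterns. Le, Riccietti and Gribonval \cite{le2023} show that optimally approximating one \emph{given} matrix by a product with fixed supports is NP-hard, and their Lemma~3.5 yields a sufficient condition for exactness. The geometry of products of matrix subspaces is studied in \cite{huhtanen2011}, and sparse factorizations of \emph{generic} matrices in \cite{kar2021}. The situation in matrix completion is similar. Completing given data to rank three is NP-hard \cite{peeters1996}, and generic data are treated in \cite{bernstein2017,bernstein2020}. For the worst case over all data, bounds are given in \cite{bernstein2020}, but we have not found its complexity in the literature. Finally, surjectivity of functions given by arithmetic circuits is $\AER$-complete \cite{burgisser2009}. A reduction to that problem can prescribe its own constants. Here, all constants come from the matrix to be factored, and the main difficulty is to make a construction work for \emph{every} choice of them.

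The paper is organized as follows. Section~\ref{sec:exact} introduces hubs and proves the two graph conditions. Section~\ref{sec:complexity} contains the two completeness results. Applications are given in Section~\ref{sec:applications}, and Section~\ref{sec:conclusion} concludes.

\section{Exact products}\label{sec:exact}
We first recall the notions that we need from \cite{jia2020,shali2020}. For $\calA\in\pattern^{m\times p}$, the class $\calP(\calA)$ consists of the real matrices that vanish where $\calA$ has a $0$ and do not vanish where it has a $*$. A product of two symbols is $0$ if either is $0$, is $*$ if both are $*$, and is ${?}$ otherwise. For addition, $0$ is neutral and any two nonzero symbols add up to ${?}$. Pattern matrices are added and multiplied by the usual formulas, and $\calI$ denotes the diagonal pattern with $*$ on the diagonal. By \cite[Proposition~1]{shali2020}, patterns of equal size satisfy
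\begin{equation}\label{eq:sum}
	\calP(\calA+\calA')=\calP(\calA)+\calP(\calA').
\end{equation}

\begin{definition}
Let $\calA\in\pattern^{m\times p}$ and $\calB\in\pattern^{p\times n}$. The pair $(\calA,\calB)$ is \emph{exact} if $\calP(\calA)\calP(\calB)=\calP(\calA\calB)$. An index $k$ is a \emph{hub} if the pair formed by column $k$ of $\calA$ and row $k$ of $\calB$ is not exact.
\end{definition}

Hubs can be found by inspection.
\begin{lemma}\label{lem:hub}
The index $k$ is a hub if and only if one of the following holds for column $k$ of $\calA$ and row $k$ of $\calB$:
\begin{enumerate}
	\item both have at least two nonzero symbols;
	\item one has ${?}$ as its only nonzero entry, and the other has at least two nonzero symbols, including a $*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the class of the outer product contains a matrix of rank two. Otherwise, the outer product is zero or amounts to a nonzero symbol times a vector pattern. It is exact if the symbol is $*$ or the vector has no $*$, because we can take the scalar to be $1$. It is also exact if the vector has a single nonzero symbol. In the remaining case, the product pattern allows a zero at a $*$ position of the vector together with a nonzero elsewhere, and no product has this form.
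\end{proof}

Now fix $r$ indices that include all hubs, after padding $\calA$ and $\calB$ with zero columns and rows if necessary. Let $\calU\in\pattern^{m\times r}$ and $\calV\in\pattern^{r\times n}$ consist of the corresponding columns and rows, and let $\calW$ be the sum of the other outer products. A position $(i,j)$ with $(\calU\calV)_{ij}\neq0$ is called an \emph{equation} if $\calW_{ij}=0$ and an \emph{inequation} if $\calW_{ij}=*$. A \emph{valuation} assigns a real value $c_{ij}$ to each equation and inequation, with $c_{ij}\neq0$ on the equations for which $(\calU\calV)_{ij}=*$.

\begin{lemma}\label{lem:reduce}
The pair $(\calA,\calB)$ is exact if and only if every valuation has a \emph{solution}, that is, $U\in\calP(\calU)$ and $V\in\calP(\calV)$ with $(UV)_{ij}=c_{ij}$ on all equations and $(UV)_{ij}\neq c_{ij}$ on all inequations.
\end{lemma}
\begin{proof}
We have $\calA\calB=\calU\calV+\calW$, while \eqref{eq:sum} gives
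\begin{equation*}
	\calP(\calA)\calP(\calB)=\calP(\calU)\calP(\calV)+\calP(\calW).
\end{equation*}
Exactness therefore means that for each $X\in\calP(\calU\calV+\calW)$ we can achieve $X-UV\in\calP(\calW)$. This imposes no condition at positions with $(\calU\calV)_{ij}=0$ or $\calW_{ij}={?}$. The restrictions of such $X$ to the other positions are precisely the valuations.
\end{proof}

Conversely, we may prescribe $\calU$, $\calV$ and any set $\Omega$ of nonzero positions of $\calU\calV$. Adapting the masking device of \cite[Lemma~2.3]{le2023}, let $\calS$ be $0$ on $\Omega$ and $*$ elsewhere, and put
\begin{equation}\label{eq:mask}
	\calA=\bbm\calU&\calS&\calS\ebm,\qquad \calB=\bbm\calV\t&\calI&\calI\ebm\t.
\end{equation}
The added indices are not hubs, the set of equations is $\Omega$, and there are no inequations. This remains true if every $*$ in $\calS$ and $\calI$ is replaced by ${?}$.

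\subsection{One hub}
Let $r=1$. Consider the bipartite graph whose vertices are the rows $i$ with $\calU_i\neq0$ and the columns $j$ with $\calV_j\neq0$, labelled by these symbols, and whose edges are the equations and inequations. The classical argument for rank one completion (cf.\ \cite{cohen1989}) gives the following.

\begin{theorem}\label{thm:one}
A pair with at most one hub is exact if and only if
\begin{enumerate}
	\item every equation with an end labelled ${?}$ has such an end of degree one, and
	\item every cycle contains at least two inequations.
\end{enumerate}
These conditions can be checked in polynomial time.
\end{theorem}
\begin{proof}
Suppose that an equation violates 1). Give the value $0$ to it and to all inequations, and the value $1$ to all other equations. Both of its ends must then be nonzero, so there is no solution. Suppose that a cycle violates 2). Let $e$ be its inequation, or any of its edges if there is none. The value $1$ on the other edges of the cycle forces $U_iV_j=1$ on $e$, and we can choose the value of $e$ to forbid this.

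Condition 2) says that the equations form a forest and that each inequation joins two different trees, which is easily checked. Assume 1) and 2), and fix a valuation. For each equation with value $0$, set an end as in 1) to zero and delete that vertex. On each remaining tree, the equations have a solution without zero entries. We may multiply its row entries by any $\tau\neq0$ and its column entries by $1/\tau$. Generic choices of these factors satisfy all inequations.
\end{proof}

\begin{example}
Consider the triangular patterns
\begin{equation*}
	\calA=\bbm {?}&0\\{?}&{?}\ebm,\qquad \calB=\bbm {?}&{?}\\0&{?}\ebm.
\end{equation*}
The only hub is $k=1$. The equations $(1,2)$, $(1,1)$, $(2,1)$ form a path whose middle edge violates 1). This recovers the familiar fact that some matrices have no LU factorization.
\end{example}

\subsection{Two hubs and no $*$ in the product}
Let $r=2$, and suppose that $\calA\calB$ contains no $*$. The latter holds, for instance, whenever $\calA$ and $\calB$ are zero/arbitrary patterns. Valuations are now unrestricted. Attach the vector $z_i=(U_{i1},U_{i2})$ to row $i$ and the vector $z_j=(-V_{2j},V_{1j})$ to column $j$, so that $(UV)_{ij}=\det(z_i,z_j)$.

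Define a graph $\Gamma$ on the rows, the columns and two \emph{anchors} $o_1,o_2$ as follows. Equations are ${?}$-edges, and inequations are $*$-edges. A row or column $v$ is joined to $o_k$ by a $0$-edge or a $*$-edge if the $k$th entry of $z_v$ has symbol $0$ or $*$, respectively. Finally, $o_1o_2$ is a $*$-edge.

\begin{definition}
An \emph{obstruction} is a cycle of $\Gamma$ that consists of a $*$- or ${?}$-edge $e$ and a path $P$ without $*$-edges, such that every inner vertex of $P$ has a $*$- or ${?}$-edge outside $P$.
\end{definition}

\begin{theorem}\label{thm:two}
Suppose that $(\calA,\calB)$ has at most two hubs and that $\calA\calB$ contains no $*$. Then $(\calA,\calB)$ is exact if and only if $\Gamma$ has no obstruction. This can be checked in polynomial time.
\end{theorem}
\begin{proof}
Extend each valuation by $0$ to the edges at the anchors, and orient the other edges from rows to columns. A valuation has a solution if and only if there are vectors $z_v\in\bbR^2$, one for each vertex of $\Gamma$, with $\det(z_u,z_v)=c_{uv}$ on all $0$- and ${?}$-edges and $\det(z_u,z_v)\neq c_{uv}$ on all $*$-edges. Indeed, $z_{o_1}$ and $z_{o_2}$ must be independent, so a linear map of determinant one takes them to multiples of $(0,1)$ and $(1,0)$. The anchor edges then say that $U\in\calP(\calU)$ and $V\in\calP(\calV)$.

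Given an obstruction, put the value $1$ on all ${?}$-edges outside $P$ and $0$ on all other edges. In a solution, the vectors along $P$ are nonzero and consecutive ones are parallel. This contradicts the condition on $e$.

Conversely, suppose that there is no obstruction, and fix a valuation. Call a $0$- or ${?}$-edge \emph{null} if its value is $0$, and call a vertex \emph{live} if it has an edge that is not null. Set $z_v=0$ for all other vertices. Two live vertices are in the same \emph{class} if they are joined by a \emph{null path}, that is, a path of null edges through live vertices. Let $H$ be the bipartite graph formed by the live vertices and the non-null ${?}$-edges. We make three claims.

(a) \emph{The ends of a non-null edge lie in different classes.} Otherwise, this edge and a null path form an obstruction.

(b) \emph{If $u,x,w,y$ is a path in $H$, then $u$ and $w$ lie in different classes.} Otherwise, take a null path from $u$ to $w$. It avoids $x$ by (a). Extending it by $wx$ and taking $e=xu$ gives an obstruction, since $w$ has the further edge $wy$.

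(c) \emph{Every cycle $Z$ of $H$ has a vertex of degree two in $\Gamma$.} Suppose not. Call a vertex of $Z$ \emph{poor} if it has no $*$- or ${?}$-edge outside $Z$. Each poor vertex then has a $0$-edge to an anchor. If at most one vertex is poor, then $Z$ is an obstruction, with $e$ chosen at the poor vertex if there is one. Otherwise, take a segment $S$ of $Z$ with two distinct poor ends and no poor inner vertex, and attach a $0$-edge at each end. If these edges lead to the same anchor, let $e$ be any edge of $S$. If not, close the cycle with $e=o_1o_2$. Either way we get an obstruction, because each end of $S$ has an edge in $Z\setminus S$ and each anchor has a $*$-edge.

As long as $H$ has a cycle, remove from it a vertex as in (c). The removed vertices are pairwise nonadjacent, since a vertex of degree two lies on no cycle once it has lost a neighbor. By (b), the two neighbors of each removed vertex lie in different classes. A forest remains.

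Assign distinct real parameters $\theta$ to the classes, and write $\theta_v$ for the parameter of the class of $v$. For $v$ in the forest, set $z_v=\lambda_v(1,\theta_v)$, so that
\begin{equation}\label{eq:det}
	\det(z_u,z_v)=\lambda_u\lambda_v(\theta_v-\theta_u).
\end{equation}
All null edges are satisfied. In each tree, let $\lambda$ at a root be a further nonzero parameter. By (a), the edges of the tree determine the other $\lambda_v$ as nonzero rational functions of the parameters.

We claim that \eqref{eq:det} is nonconstant for each $*$-edge $uv$. It is nonzero by (a). If $u$ and $v$ lie in different trees, it depends on the root parameters. Otherwise, one of them is a row and the other a column, so the tree path between them has odd length. Hence $\lambda_u\lambda_v$ is a constant times a product of factors $(\theta_{v'}-\theta_{u'})^{\pm1}$, one for each edge $u'v'$ of this path. For \eqref{eq:det} to be constant, some such edge must have $u'$ in the class of $u$ and $v'$ in the class of $v$. Join $u$ to $u'$ and $v'$ to $v$ by null paths. Together with $u'v'$ and $e=uv$, they form an obstruction: if $u'\neq u$, then $u'$ has a second edge on the tree path, and likewise for $v'$. This proves the claim.

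Generic parameters therefore satisfy all $*$-edges. Each removed vertex has two neighbors with independent vectors, so its two equations can be solved last. Thus the pair is exact.

Finally, we show how to find an obstruction. A vertex with a $*$-edge or three ${?}$-edges meets the condition on inner vertices for every $P$. Any other inner vertex must use a $0$-edge of $P$, so there are at most four of them. Enumerate $e$ and these vertices, together with their two edges on $P$, and check the condition for them. For each choice, what remains is a reachability problem.
\end{proof}

\section{Complexity}\label{sec:complexity}
In this section, we show that one more hub makes each of the above problems $\AER$-complete. Exactness says that for all $X\in\calP(\calA\calB)$ there exist suitable factors, so it belongs to $\AER$. For hardness, we use the following known facts.

\begin{proposition}\label{prop:source}
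It is $\AER$-complete to decide sentences
\begin{equation}\label{eq:sentence}
	\forall x\in\bbR^d\ \exists y\in\bbR^l:\ \varphi(x,y)>0,
\end{equation}
where $\varphi$ is an integer polynomial of degree at most $9$ \cite[Proposition~2.6]{schaefer2024}. If \eqref{eq:sentence} is false, then it has a counterexample $x$ with $\|x\|<R=2^{2^\nu}$, where $\nu$ is a fixed polynomial in the length of \eqref{eq:sentence}.
\end{proposition}

The second statement follows from singly exponential quantifier elimination and the ball theorem, see \cite[Corollary~8 and Theorem~9]{jungeblut2024}.

\subsection{Two hubs}
We first show that two hubs can simulate a circuit whose coefficients are only known to be nonzero or arbitrary.

\begin{definition}
A \emph{structured circuit} is a sequence of gates. The first is the constant $1$. Each later gate is a new variable or has the form
\begin{equation}\label{eq:gate}
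	q=h\cdot\Big(a\,\frac fg+b\Big),
\end{equation}
where $f,g,h$ are earlier gates, and $a\neq0$ and $b$ are real \emph{parameters} that belong to this gate alone. The circuit is \emph{admissible} if each quotient $f/g$ in \eqref{eq:gate} is a nonconstant rational function for all parameter values.
\end{definition}

In an admissible circuit, no gate is identically zero. A rational function \emph{changes sign} if it takes both positive and negative values.

\begin{lemma}\label{lem:circuit}
Given an admissible circuit with gates $F$ and $w$, one can construct in polynomial time a pair of $\{0,*\}$ patterns with at most two hubs that is exact if and only if $F/w$ changes sign for all parameter values.
\end{lemma}
\begin{proof}
Append a new variable $s$ and the gates $F'=F\cdot(a_1s+b_1)$ and $F''=F'\cdot(a_2s+b_2)$. We use \eqref{eq:mask} with $r=2$. Rows of $\calU$ and columns of $\calV$ will have type $(*,0)$, $(0,*)$ or $(*,*)$.

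For each gate $g$, introduce a row $\rho_g$ and a column $\sigma_g$ of type $(*,0)$, and the equation $(\rho_g,\sigma_g)$. Add the equation $(\rho_{F''},\sigma_w)$. For each gate \eqref{eq:gate}, introduce new rows $i,i'$ and columns $j,j'$ of type $(*,*)$, a new row $i''$ and column $j''$ of type $(0,*)$, and the equations
\begin{gather*}
	(i,\sigma_f),\ (\rho_g,j),\ (i',\sigma_q),\ (\rho_h,j'),\\
	(i,j''),\ (i',j''),\ (i'',j),\ (i'',j'),\\
	(i,j),\ (i',j').
\end{gather*}
A valuation is arbitrary on the equations in the last line and nonzero on all others.

Fix a valuation and put $\lambda_g=U_{\rho_g1}$. The first line makes $U_{i1}V_{1j}$ and $U_{i'1}V_{1j'}$ fixed nonzero multiples of $\lambda_f/\lambda_g$ and $\lambda_q/\lambda_h$. The second line leaves $\mu=U_{i2}V_{2j}\neq0$ free and makes $U_{i'2}V_{2j'}$ a fixed nonzero multiple of it. The last line thus reads
\begin{equation*}
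	\alpha\frac{\lambda_f}{\lambda_g}+\mu=c_{ij},\qquad
	\alpha'\frac{\lambda_q}{\lambda_h}+\alpha''\mu=c_{i'j'},
\end{equation*}
with $\alpha\alpha'\alpha''\neq0$. Eliminating $\mu$, we see that a solution exists if and only if there are nonzero numbers $\lambda_g$ with
\begin{equation}\label{eq:lambda}
	\frac{\lambda_q}{\lambda_h}=a\frac{\lambda_f}{\lambda_g}+b,\qquad \frac{\lambda_f}{\lambda_g}\neq\delta,\qquad \frac{\lambda_{F''}}{\lambda_w}=\gamma.
\end{equation}
Here the valuation determines $\gamma\neq0$, as well as $a\neq0$, $b$ and $\delta$ for each gate. All parameter values and all $\gamma\neq0$ occur: put $a$ on $(i,\sigma_f)$, $0$ on $(i,j)$, $b$ on $(i',j')$, $\gamma$ on $(\rho_{F''},\sigma_w)$, and $1$ elsewhere. Since \eqref{eq:lambda} only involves quotients, we may take $\lambda=1$ at the constant gate. The $\lambda_g$ are then the values of the gates at a point.

If $F/w$ does not change sign for some parameter values, take $F''=Fs^2$ and $\gamma$ of the missing sign. Then \eqref{eq:lambda} has no solution.

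Conversely, suppose that $F/w$ changes sign. By admissibility, at a generic point the original gates are nonzero and satisfy their inequations in \eqref{eq:lambda}. We can choose such a point with $\tau=\gamma w/(a_1a_2F)$ positive and outside any given finite set. The equation
\begin{equation*}
	(s+b_1/a_1)(s+b_2/a_2)=\tau
\end{equation*}
has a real root for every $\tau>0$. For all but three values of $\tau$, this root differs from $0$ and from the two new numbers $\delta$. This solves \eqref{eq:lambda}.
\end{proof}

We cannot prescribe the parameters. We can, however, arrange that every unwanted choice causes a sign change. A \emph{test} is a condition $g\in\spn(f_1,\dots,f_t)$ on gates, where the span is taken over $\bbR$. We abbreviate two special cases of \eqref{eq:gate} as
\begin{equation*}
	f\oplus g=af+bg,\qquad f\otimes h=(af+b)h.
\end{equation*}
Each occurrence has its own parameters, and repeated sums are formed from left to right.

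\begin{lemma}\label{lem:tests}
An admissible circuit with gates $Q,w$ and a list of tests can be extended in polynomial time to an admissible circuit with a gate $F$ such that the following are equivalent:
\begin{enumerate}
	\item for some parameter values, $F/w$ does not change sign;
	\item for some values of the original parameters, all tests hold and $Q/w$ does not change sign.
\end{enumerate}
\end{lemma}
\begin{proof}
Add a variable $z$. For each test, add a variable $s$ and the gates $L=s\oplus f_1\oplus\dots\oplus f_t$ and $L'=g\oplus s$. Obtain $F$ by multiplying $Q$ successively by $aL/z+b$ and $a'L'/z+b'$ for all tests. The circuit is admissible, since in each new quotient $s$ or $z$ occurs in exactly one of the numerator and the denominator. Up to a nonzero constant, a test contributes the factor
\begin{equation*}
	T=z^{-2}\Big(s+\sum_{i}\kappa_if_i+\kappa z\Big)\big(g+\kappa's+\kappa''z\big),
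\end{equation*}
where the numbers $\kappa_i,\kappa,\kappa',\kappa''$ are arbitrary.

Assume 1). Since $s$ occurs in no other factor of $F/w$, the factor $T$ cannot change sign as a function of $s$ when the other variables are generic. Hence $\kappa'\neq0$ and the two roots coincide, that is,
\begin{equation*}
	g+\kappa''z=\kappa'\Big(\sum_i\kappa_if_i+\kappa z\Big).
\end{equation*}
Setting $z=0$ shows that the test holds. Moreover, each $T$ is a constant times a square, so 2) follows. Conversely, if a test holds, then we can make $T$ a square with $\kappa'=1$ and $\kappa=\kappa''=0$.
\end{proof}

\begin{theorem}\label{thm:hardtwo}
Deciding exactness is $\AER$-complete for pairs of $\{0,*\}$ patterns with at most two hubs.
\end{theorem}
\begin{proof}
Given \eqref{eq:sentence}, add a variable $y_0$ and write
\begin{equation*}
	\psi=\varphi-y_0^2=\sum_{|\beta|\leq9}\psi_\beta(x)\,y^\beta,
\end{equation*}
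where $\beta=(\beta_0,\dots,\beta_l)$. The polynomial $\psi(x,\cdot)$ always takes negative values. Hence \eqref{eq:sentence} is false if and only if $\psi(x,\cdot)$ does not change sign for some $x$.

By computing the coefficients $\psi_\beta(x)$ one operation at a time, we obtain a system $\Sigma$ of polynomially many relations $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=\xi_k$ in unknowns $\xi_0=1,\xi_1,\xi_2,\dots$. Its solutions are parametrized by $x\in\bbR^d$, and they satisfy $\xi_{k(\beta)}=\psi_\beta(x)$ for suitable indices $k(\beta)$.

We build a circuit with tests in the variables $u,v,w,y_0,\dots,y_l$. Below, $\sim$ denotes equality up to a nonzero constant factor.

\emph{Units.} For all $k$ and $i$, introduce
\begin{equation*}
	A_k=u\oplus v,\ \ B_k=v\oplus w,\ \ C_k=u\oplus w,\ \ Y_i=y_i\oplus1.
\end{equation*}
The tests $v\in\spn(u,A_0)$, $w\in\spn(v,B_0)$ and $1\in\spn(y_i,Y_i)$ say that the second coefficients of $A_0$, $B_0$ and $Y_i$ are nonzero. Rescaling the variables affects neither tests nor sign changes. We may therefore assume that $A_0\sim u-v$, $B_0\sim v-w$ and $Y_i\sim y_i-1$.

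\emph{Arithmetic.} Note that $u-\zeta w\in\spn(u-\xi v,\,v-\eta w)$ if and only if $\zeta=\xi\eta$. Thus the tests $C_k\in\spn(A_k,B_0)$ and $C_k\in\spn(A_0,B_k)$ say that
\begin{equation*}
	A_k\sim u-\xi_kv,\quad B_k\sim v-\xi_kw,\quad C_k\sim u-\xi_kw
\end{equation*}
for a common number $\xi_k$. The test $C_k\in\spn(A_i,B_j)$ expresses $\xi_i\xi_j=\xi_k$. For a sum, introduce $D=A_i\oplus w$. The test $D\in\spn(C_j,v)$ gives $D\sim u-\xi_iv-\xi_jw$, and then $C_k\in\spn(D,B_0)$ expresses $\xi_i+\xi_j=\xi_k$. We impose all of $\Sigma$ in this way, so that $\xi_{k(\beta)}=\psi_\beta(x)$ for some $x$.

\emph{Monomials.} Put $M_0=w$ and $K_0=B_0$. For each $\beta\neq0$, fix a factorization $y^\beta=y_iy^\alpha$. Introduce $M_\beta=y_i\otimes M_\alpha$ and $K_\beta=v\oplus M_\beta$, with the tests
\begin{equation*}
	M_\beta\in\spn(M_\alpha\otimes y_i),\quad K_\beta\in\spn(K_\alpha,M_\alpha\otimes Y_i).
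\end{equation*}
Compare the coefficients of the distinct monomials $1$, $y_i$, $v$, $wy^\alpha$ and $wy^\beta$. By induction on $|\beta|$, the tests force $M_\beta\sim wy^\beta$ and $K_\beta\sim v-wy^\beta$.

\emph{Output.} Let $G$ be the $\oplus$-sum of $u$ followed by all $M_\beta$. For each $\beta$, test that $G$ lies in the span of $A_{k(\beta)}$, $K_\beta$ and all $M_\alpha$ with $\alpha\neq\beta$. This forces $G\sim u-w\psi(x,\cdot)$. Let $Q$ be the $\oplus$-sum of $M_{(2,0,\dots,0)}$ followed by all $M_\beta$ with $\beta_0=0$. The test $Q\in\spn(u,G)$ forces $Q\sim w\psi(x,\cdot)$.

The circuit is admissible. Indeed, whatever the parameters, $M_\beta$ is $w$ times a polynomial in $y$ that involves exactly the $y_i$ with $\beta_i>0$. So the left operand of each $\otimes$ is nonconstant, and the left operand of each $\oplus$ involves a variable that the right operand does not. For the sums defining $Q$, this variable is $y_0$.

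We have shown that if all tests hold, then $Q/w\sim\psi(x,\cdot)$ for some $x$, up to rescaling the variables. Conversely, for every $x$, the forms found above can be attained, with $b=0$ in each $\otimes$, and they pass all tests. By Lemmas~\ref{lem:tests} and~\ref{lem:circuit}, the resulting pair is exact if and only if \eqref{eq:sentence} is true.
\end{proof}

\subsection{Three hubs and no $*$ in the product}
The previous construction relies on values that are guaranteed to be nonzero. Without a $*$ in the product there are none, and we need a different approach.

Let $G$ be a bipartite graph, whose rows and columns we now call \emph{lines} and \emph{points}. A \emph{realization} of real edge values $c_{uv}$ consists of vectors $z_v\in\bbR^3$ with $z_u\t z_v=c_{uv}$ for all edges. Realizations are preserved by a \emph{change of coordinates}, which applies an invertible matrix $T$ to the points and $T^{-\top}$ to the lines.

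Each universal variable will enter through a copy of the following graph $G_0$. It consists of a cycle $\ell_1,p_1,\ell_2,p_2$ of lines $\ell_a$ and points $p_b$, with two pendant vertices $v',v''$ attached to each cycle vertex $v$. We call the pendant vertices \emph{terminals}. Given a realization, put $w_v=z_{v'}\times z_{v''}$ and $\omega_{ab}=w_{\ell_a}\t w_{p_b}$. The next lemma says that no choice of values can force the ratio $\omega_{11}\omega_{22}:\omega_{12}\omega_{21}$ to be undefined.

\begin{lemma}\label{lem:input}
All values on $G_0$ have a realization with $(\omega_{11}\omega_{22},\omega_{12}\omega_{21})\neq(0,0)$.
\end{lemma}
\begin{proof}
Realize the cycle by $z_{\ell_1}=(1,0,0)$, $z_{\ell_2}=(0,1,0)$ and $z_{p_b}=(c_{\ell_1p_b},c_{\ell_2p_b},1)$. Call a cycle vertex $v$ \emph{locked} if both of its pendant values are zero and one of its cycle values is not. For such $v$, let $z_{v'},z_{v''}$ be a basis of $z_v^\perp$.

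If all four values at $v$ are zero, reset $z_v=0$, so that $w_v$ can be chosen freely. If a pendant value at $v$ is nonzero, then every plane through the origin other than $z_v^\perp$ has a basis $z_{v'},z_{v''}$ that realizes the pendant values. So for unlocked $v$, all directions of $w_v$ but at most one are available. Choose them one after another so that $\omega_{ab}\neq0$ unless $\ell_a$ and $p_b$ are both locked.

If both products vanished, then $\omega$ would vanish on the two cycle edges at some vertex $v$. Then $v$ and its two cycle neighbors would be locked. As $w$ is a nonzero multiple of $z$ at locked vertices, both cycle values at $v$ would be zero. This contradicts the fact that $v$ is locked.
\end{proof}

The next proof does arithmetic by ruler constructions, following von Staudt, Mn\"ev and Shor \cite{mnev1988,shor1991}. Unwanted values are absorbed by scaling and the implicit function theorem, as in the Jacobian method for spectrally arbitrary patterns \cite{drew2000}.

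\begin{proposition}\label{prop:graph}
Given \eqref{eq:sentence}, one can construct in polynomial time a bipartite graph $G$ such that \eqref{eq:sentence} is true if and only if all values on $G$ have a realization.
\end{proposition}
\begin{proof}
Start with $d$ disjoint copies of $G_0$. We add a sequence of \emph{program vertices}, and we keep a list of \emph{requirements}. A requirement is a set of at most three vertices on the same side whose vectors should be linearly independent. Each program vertex is a requirement by itself. A \emph{join} is a new program vertex adjacent to two earlier vertices on the same side, its \emph{parents}, which also form a requirement. If both of its edges have value $0$, then it is the line through two points, or the intersection of two lines, in the projective plane.

\emph{Arithmetic.} The first program vertices are points $P_1,\dots,P_4$, any three of which form a requirement. To describe the program, give all of its edges the value $0$ and suppose that these points are
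\begin{equation}\label{eq:frame}
	(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1)
\end{equation}
up to scale. Identify $(\alpha,\beta,1)$ with the finite point $(\alpha,\beta)$, and represent a number $\alpha$ by the point $(\alpha,0)$.

Joins provide the two axes, the diagonal, the line at infinity, and the horizontal and vertical line through any finite point. Using these, we can pass from numbers $\alpha,\beta$ to the point $(\alpha,\beta)$ and back. In particular, we have the numbers $0$ and $1$. Next, intersect the line through $(0,0)$ and $(1,\alpha)$ with the line at infinity, and connect the result to $(0,\beta)$. This gives the line with slope $\alpha$ and intercept $\beta$. It meets the vertical line through $(\tau,0)$ at height $\alpha\tau+\beta$, and for $\alpha=\beta=1$ it meets the horizontal axis at $-1$. We can therefore add, subtract and multiply. In all of these steps the parents are independent, whatever the numbers involved.

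A \emph{free number} is a new program point whose only parent is the horizontal axis, and which forms a requirement with $P_1$.

\emph{The program.} In the $i$th copy of $G_0$, let $\hat v$ be the join of $v'$ and $v''$. Require $\hat p_b$ to be independent of $P_1,P_2$, so that it is finite. Require $\hat\ell_a$ to be independent of the vertical axis and the line at infinity, so that it is the graph of an affine function. Compute the signed vertical distance $g_{ab}$ from $\hat p_b$ to $\hat\ell_a$, and put $N_i=g_{11}g_{22}$ and $D_i=g_{12}g_{21}$. The number $g_{ab}$ is the inner product of $\hat\ell_a$ and $\hat p_b$, normalized to the forms $(\cdot,-1,\cdot)$ and $(\cdot,\cdot,1)$. Hence $(N_i,D_i)$ is a nonzero multiple of $(\omega_{11}\omega_{22},\omega_{12}\omega_{21})$.

Introduce free numbers $\pi=(s_1,\dots,s_d,t,y_1,\dots,y_l)$. Compute $R$ by repeated squaring, and then
\begin{equation}\label{eq:program}
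\begin{aligned}
	x_i&=Rs_i(N_i^2-D_i^2),\\
	h_i&=s_i(N_i^2+D_i^2)-1,\qquad i=1,\dots,d,\\
	h_{d+1}&=t^2\varphi(x,y)-1.
\end{aligned}
\end{equation}
Connect each new point $(h_i,0)$ to the vertical axis by an \emph{output edge}. Finally, for each requirement $S$, add $|S|$ \emph{guard} vertices adjacent to all of $S$. If the vectors of $S$ are independent, then all values on the guard edges can be realized. If these values form an identity matrix, then they force independence. This completes the graph $G$.

\emph{Suppose that \eqref{eq:sentence} is false.} Take a counterexample $\bar x$ with $|\bar x_i|<R$, and choose $\xi_i>0$ with
\begin{equation*}
	\bar x_i=R\,\frac{\xi_i^2-1}{\xi_i^2+1}.
\end{equation*}
In the $i$th copy of $G_0$, put $\xi_i$ on $\ell_1p_1$ and $1$ on the other cycle edges. Put identity matrices on the guard edges and $0$ everywhere else.

In a realization all requirements hold, so we may assume \eqref{eq:frame} after a change of coordinates. For each cycle vertex $v$, the vector $z_v$ is nonzero and orthogonal to the independent vectors $z_{v'},z_{v''}$. It is thus a multiple of $w_v$, and so $N_i=\xi_iD_i$. The output edges give $h_i=0$ for all $i$. By \eqref{eq:program}, this yields $x=\bar x$ and $\varphi(\bar x,y)>0$, a contradiction.

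\emph{Suppose that \eqref{eq:sentence} is true}, and let values $c$ be given. Realize each copy of $G_0$ as in Lemma~\ref{lem:input}; in particular, all $w_v$ are nonzero. After a generic change of coordinates, the third entry of each $w_{p_b}$ and the second entry of each $w_{\ell_a}$ are nonzero. Keep these realizations fixed, and give $P_1,\dots,P_4$ the vectors \eqref{eq:frame}.

Given $\pi$ and values $\varepsilon$ on the edges to parents, define the other program vectors in order by
\begin{equation}\label{eq:perturb}
	z_v=z_v^0+Z(Z\t Z)^{-1}(\varepsilon_v-Z\t z_v^0).
\end{equation}
Here the columns of $Z$ are the vectors of the parents of $v$, and $\varepsilon_v$ lists the corresponding values. The vector $z_v^0$ is the cross product of these columns for a join, and $(\pi_j,0,1)$ for the $j$th free number. Note that $Z\t z_v=\varepsilon_v$.

For $\varepsilon=0$ and any $\pi$, this is the configuration described above, and all requirements hold. The $i$th output edge then has inner product $\kappa_i(\pi)h_i(\pi)$, where $\kappa_i$ is smooth and nowhere zero. Since $N_i^2+D_i^2>0$ and \eqref{eq:sentence} is true, there is a $\pi^0$ at which all $h_i$ vanish. The Jacobian of $(h_1,\dots,h_{d+1})$ with respect to $(s_1,\dots,s_d,t)$ is triangular. Its diagonal entries at $\pi^0$ are $N_i^2+D_i^2$ and $2t\varphi(x,y)=2/t$, so it is nonsingular.

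The vectors \eqref{eq:perturb} are smooth near $(\pi^0,0)$. By the implicit function theorem, all sufficiently small values on the parent and output edges can therefore be realized, with the terminals unchanged and all requirements satisfied. For small $\eta>0$, apply this to the values $\eta c_{uv}$ on edges between a terminal and a program vertex, and $\eta^2c_{uv}$ on edges between two program vertices. Dividing all program vectors by $\eta$ realizes $c$ on these edges and preserves independence. It remains only to solve for the guards.
\end{proof}

\begin{theorem}\label{thm:hardthree}
Deciding exactness is $\AER$-complete for pairs of $\{0,{?}\}$ patterns with at most three hubs.
\end{theorem}
\begin{proof}
Use the $\{0,{?}\}$ version of \eqref{eq:mask}, where $r=3$, all entries of $\calU$ and $\calV$ are ${?}$, and $\Omega$ is the edge set of the graph in Proposition~\ref{prop:graph}. The result follows from Lemma~\ref{lem:reduce}.
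\end{proof}

\begin{remark}
In the order of construction, each vertex of $G$ has at most three earlier neighbors, so $G$ has an empty $4$-core. By \cite[Corollary~4.5]{bernstein2020}, almost all values on such a graph have a realization. The problem in Theorem~\ref{thm:hardthree} thus remains hard when almost every matrix in $\calP(\calA\calB)$ is known to factor.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Maximal completion rank}
A bipartite graph $G$ specifies a set of positions in a matrix. Its \emph{maximal real completion rank} \cite{bernstein2020} is the least $r$ such that every choice of real entries at these positions extends to a real matrix of rank at most $r$.

\begin{theorem}\label{thm:completion}
The maximal real completion rank of $G$ is at most two if and only if every cycle of $G$ contains two nonadjacent vertices that have degree two in $G$. For each fixed $r\geq3$, deciding whether it is at most $r$ is $\AER$-complete.
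\end{theorem}
\begin{proof}
The rank is at most $r$ if and only if the $\{0,{?}\}$ version of \eqref{eq:mask} is exact, where $\calU$ and $\calV$ have inner dimension $r$ and only ${?}$ entries, and $\Omega$ is the edge set of $G$. For $r=2$, the graph $\Gamma$ is $G$ together with the isolated edge $o_1o_2$. A cycle is then an obstruction if and only if one of its edges contains all of its vertices of degree two. As $G$ has no triangles, the first statement follows from Theorem~\ref{thm:two}.

Hardness for $r=3$ is Proposition~\ref{prop:graph}. For larger $r$, add a new column, and then a new row adjacent to all columns. This raises the maximal rank by at most one, since the new column can be completed with zeros. It raises it by at least one, as we see by prescribing $(0,\dots,0,1)$ in the new row.
\end{proof}

\subsection{Output controllability matrices}
Consider a structured system $(\calA,\calB,\calC,\calD)$ with $n$ states. By \cite[Theorem~6]{shali2020}, it is strongly structurally output controllable if every matrix in the class of
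\begin{equation}\label{eq:oc}
	\bbm\calD&\calC\calB&\calC\calA\calB&\cdots&\calC\calA^{n-1}\calB\ebm
\end{equation}
has full row rank. Call \eqref{eq:oc} \emph{lossless} if every matrix in its class equals $\bbm D&CB&\cdots&CA^{n-1}B\ebm$ for some system with the given patterns. In that case, the rank condition is also necessary.

\begin{theorem}
Deciding whether \eqref{eq:oc} is lossless is $\AER$-complete, even if $\calA=0$, $\calD=0$, and $\calB$ and $\calC$ are $\{0,*\}$ patterns in which at most two states are linked to several inputs as well as several outputs.
\end{theorem}
\begin{proof}
Membership follows by introducing the matrices $A^kB$ as additional existential variables. If $\calA=0$ and $\calD=0$, then \eqref{eq:oc} is lossless if and only if $(\calC,\calB)$ is exact. Now apply Lemma~\ref{lem:hub} and Theorem~\ref{thm:hardtwo}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
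We studied when the product of two pattern matrices describes the products of their members exactly. We gave polynomial-time graph conditions for one hub, and for two hubs when the product pattern has no $*$. In both settings, one more hub makes the problem $\AER$-complete. In particular, unless $\mathrm{P}=\mathrm{NP}$, there is no efficiently checkable description of all exact pairs. The same threshold separates rank two from rank three in worst-case real matrix completion. Both reductions use the order of the real numbers, and it would be interesting to know the complexity of exactness for pattern classes of complex matrices.

\end{document}
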